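# Identifying the mixtures in high-dimensional mixture linear regression with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multivariate mixture linear regression, the $q$ responses of an observation share one latent label. We ask how many observations are needed to identify these labels. We consider two mixtures with non-vanishing proportions, $p$ well-conditioned normal predictors and $q\gtrsim\log n$. If the coefficient matrices differ appreciably in order $q$ directions, a spectral method is consistent once $n\gg p/q$. In a symmetric isotropic model with normal random coefficients, $q\le p$ and $\log n=o(p)$, this sample size is necessary. There the optimal error rate, up to the threshold for exact identification, is $(1-r)^{(1+o(1))q/2}$, where $r$ is the out-of-sample $R^2$ of ridge regression with known labels. All labels can therefore be found when the coefficients cannot be estimated at all. In the same model, many responses hinder the EM algorithm: if $q\gg(1+n/p)\log^2n$, almost every labeling corresponds to a local maximum of the likelihood. With $s$ relevant predictors, $p/q$ becomes $\min(s^2,p)/q$ up to logarithmic factors, under mild further conditions. For unknown error covariance we give a matching lower bound for low-degree polynomials.

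## 1 Introduction

Let $Y\in\mathbb R^q$ be a response and $X\sim N(0,\Sigma)$ a $p$-dimensional predictor. The multivariate mixture linear regression model with two mixtures is
$$\mathbb P(W=k)=\omega_k,\qquad Y\mid(X,W=k)\sim N(\beta_k^\top X,\Sigma_y),\qquad k=1,2, \tag{1}$$
where $\beta_k\in\mathbb R^{p\times q}$ and the latent variable $W$ is independent of $X$. Given $n$ independent observations, put $Z_i=1$ if $W_i=1$ and $Z_i=-1$ otherwise. The mixture estimation error of $z\in\{\pm1\}^n$ is
$$\ell(z)=\min_{a=\pm1}\ n^{-1}\#\{i:z_i\ne aZ_i\}.$$

Wang, Zhang and Mai (2023) analyzed a penalized EM algorithm for (1). They showed numerically that treating the responses jointly lowers this error. Their theory concerns the coefficients. It assumes a good initial value and a sample large enough to estimate $\beta_1$ and $\beta_2$. We ask whether such a sample is needed: *how many observations does it take to identify the mixtures when there are many responses?*

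Most theory for mixture linear regression has $q=1$. For two symmetric mixtures, Balakrishnan et al. (2017) proved local convergence of EM. Kwon et al. (2019) proved convergence of a sample-splitting version from a random start, with about $p$ observations. With $s$ relevant predictors, about $s^2$ observations appear necessary for efficient algorithms (Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). Reisizadeh et al. (2023) let several observations share a label, each with its own predictor. For fixed $q$, model (1) is a multi-index model, for which thresholds for weak recovery of the coefficients are known when $n\asymp p$ (Troiani et al., 2025; Kovačević et al., 2025). When $q$ and the signal-to-noise ratio are fixed, however, even the Bayes rule misclassifies a constant fraction of the sample.

The closest results concern Gaussian mixture models. For mixtures with different means, Ndaoud (2022) and Abbe et al. (2022) obtained sharp error rates from a Gram matrix with its diagonal deleted, also in regimes where the means cannot be estimated. Silva-Sánchez and Lederman (2025) showed that almost every partition can be a fixed point of Lloyd's algorithm in high dimensions. In model (1), the two laws of $(X,Y)$ differ only in covariance. Kammoun and Couillet (2023) separated such laws by kernel methods when the sample size is proportional to the dimension. To our knowledge, the question above has not been answered for growing $q$.

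This article makes three contributions, all for $q\gtrsim\log n$. The first is to show that additional responses divide the required sample size. We define an effective number of responses $\nu\le4q$. For well-conditioned $\Sigma$ and non-vanishing proportions, a method without tuning or initial value is consistent when $\nu^2\gg q$ and $n\gg pq/\nu^2$. For $\nu\asymp q$ this is $n\gg p/q$. In a symmetric model with random coefficients, called model (R) below, we prove that $n\gg p/q$ is necessary. We also find the exact exponent of the optimal error and the sharp threshold for identifying every label.

The second contribution concerns the EM algorithm, unpenalized or with a ridge penalty. In model (R) with $q\gg\log^2n$, EM started from a random partition never leaves it if $n\ll pq/\log^2 n$. The responses that lower the statistical requirement by a factor $q$ thus raise the requirement of this algorithm by nearly the same factor.

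The third contribution is the sparse case. Suppose that $s$ predictors are relevant, $\nu\asymp q$, and $\|Y\|_2$ alone does not separate the mixtures. Then $\min(s^2,p)/q$ observations suffice in polynomial time, up to logarithmic factors. If $\Sigma_y$ is unknown and $s$ is at least polylogarithmic, polynomials of logarithmic degree cannot improve this by more than such factors.

Section 2 gives the algorithms and Section 3 their theory. Section 4 treats sparsity, and Section 5 is a short discussion. All proofs are in the Supplement.

## 2 Estimation

Let $\mathbf X$ and $\mathbf Y$ be the matrices with rows $X_i^\top$ and $Y_i^\top$. To motivate our methods, we first examine EM in the symmetric case $\omega_1=1/2$, $\beta_1=-\beta_2=\beta$, $\Sigma_y=\sigma^2I_q$. With a ridge penalty $\lambda\ge0$, the log-likelihood is, up to a constant,
$$\sum_{i=1}^n\log\cosh(X_i^\top\beta Y_i/\sigma^2)-\frac{\|\mathbf X\beta\|_F^2+\lambda\|\beta\|_F^2}{2\sigma^2}. \tag{2}$$
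The E-step computes $w_i=\tanh(X_i^\top\beta Y_i/\sigma^2)$, the conditional mean of $Z_i$. The M-step computes
$$\beta=(\mathbf X^\top\mathbf X+\lambda I_p)^{-1}\mathbf X^\top\mathrm{diag}(w)\mathbf Y. \tag{3}$$
Write $H=\mathbf X(\mathbf X^\top\mathbf X+\lambda I_p)^{-1}\mathbf X^\top$. Eliminating $\beta$ gives
$$w^{(t+1)}=\tanh(Bw^{(t)}),\qquad B_{ij}=H_{ij}Y_i^\top Y_j/\sigma^2. \tag{4}$$

Through $B_{ii}$, each observation votes for its own current label. This vote grows in importance with $q$, because $Y_i^\top Y_i$ is of order $q$ while $Y_i^\top Y_j$ is of order $\sqrt q$. Both of our algorithms remove it. The first also replaces $H$ by $\mathbf X\mathbf X^\top$. It applies the hollowed spectral and Lloyd steps of Ndaoud (2022), with centering, to the matrices $X_iY_i^\top$, and it is meant for the general model (1).

**Algorithm 1.**

1. Put $A_{ij}=(X_i^\top X_j)(Y_i^\top Y_j)$ for $i\neq j$ and $A_{ii}=0$. Put $\bar A=JAJ$, where $J=I_n-\mathbf 1\mathbf 1^\top/n$.
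2. Let $\hat z^{(0)}$ be the vector of signs of a leading eigenvector of $\bar A$.
3. Iterate $\hat z^{(t+1)}=\mathrm{sgn}(\bar A\hat z^{(t)})$ for $\lceil\log_2n\rceil$ steps, and output the last iterate $\hat z$.

The second algorithm is for the symmetric case. It adds one EM step in which no observation takes part in its own fit. The leave-one-out scheme follows Gao et al. (2017).

**Algorithm 2.** Compute $\hat z$ by Algorithm 1. Then do the following for each $i$, and output $\tilde z$.

1. Run Algorithm 1 without observation $i$. Choose the overall sign of the result so that it agrees with $\hat z$ in at least half of its entries.
2. With these labels as $w$, compute $\tilde\beta_i$ from (3) without observation $i$.
3. Put $\tilde z_i=\mathrm{sgn}(X_i^\top\tilde\beta_iY_i)$.

## 3 Theory

### 3.1 Preliminary

We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The standard normal distribution function is $\Phi$, and $a\wedge b=\min(a,b)$. The dimensions and parameters may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line and depend only on the constants in the assumptions.

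Let $\Omega_k=\beta_k^\top\Sigma\beta_k+\Sigma_y$ be the covariance of $Y$ in mixture $k$. The *effective number of responses* is
$$\nu=\frac{\mathrm{tr}\{(\beta_1-\beta_2)^\top\Sigma(\beta_1-\beta_2)\}}{\max_k\|\Omega_k\|_2}.$$
It is at most $4\,\mathrm{rank}(\beta_1-\beta_2)$, however small the noise. It is of order $q$ if every response carries a signal of constant size and the $\|\Omega_k\|_2$ are bounded.

For sharp constants we use the following special case of (1).

**Model (R).** Here $\Sigma=I_p$, $\omega_1=1/2$, $\beta_1=-\beta_2=\beta$ and $\Sigma_y=\sigma^2I_q$, where $\sigma^2=1-h$ for a known constant $h\in(0,1)$. The entries of $\beta$ are drawn once, independently from $N(0,h/p)$. The dimensions satisfy $c_0\log n\le q\le p$ and $\log n=o(p)$.

Put $\gamma=n/p$. Let $r$ be the root in $(0,h)$ of the first equation below, and define $\mathcal I$ by the second:
$$r(1-r)=\gamma h(h-r),\qquad \mathcal I=\frac q2\log\frac1{1-r}. \tag{5}$$
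The number $r$ is the limiting out-of-sample $R^2$ of optimally tuned ridge regression with known labels (see Dobriban and Wager, 2018). We have $r\asymp\gamma/(1+\gamma)$, so $\mathcal I\asymp qn/(n+p)$.

In model (R), put $\lambda_*=p\sigma^2/h$ and $\tilde Y_i=Z_iY_i$. The labels are independent of $(\mathbf X,\tilde{\mathbf Y})$. For a set of observations $T\subset[n]=\{1,\dots,n\}$ and $i\notin T$, define
$$\hat\beta_T=(\mathbf X_T^\top\mathbf X_T+\lambda_*I_p)^{-1}\mathbf X_T^\top\tilde{\mathbf Y}_T,\qquad P_T=(\mathbf X_T^\top\mathbf X_T+\lambda_*I_p)^{-1}\mathbf X_T^\top\mathbf X_T,$$
$$r_{i,T}=\frac hpX_i^\top P_TX_i,\qquad v_{i,T}=\sigma^2+\frac hp\|X_i\|_2^2-r_{i,T}.$$
By the usual normal posterior calculation, the columns of $\hat\beta_T$ are independent $N(0,hP_T/p)$ given $\mathbf X$, and
$$\tilde Y_i\mid(\mathbf X,\tilde{\mathbf Y}_T)\sim N(\hat\beta_T^\top X_i,\ v_{i,T}I_q),\qquad \hat\beta_T^\top X_i\mid\mathbf X\sim N(0,r_{i,T}I_q). \tag{6}$$
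We write $-i$ for $[n]\setminus\{i\}$.

### 3.2 Main results

For the general model we use three conditions.

- **(C1)** The eigenvalues of $\Sigma$ lie in $[M_1,M_2]$, with $M_1>0$.
- **(C2)** $\omega_1\in(c_w,1-c_w)$ for a constant $c_w>0$.
- **(C3)** $q\ge c_0\log n$ for a constant $c_0>0$.

Conditions (C1) and (C2) are as in Wang et al. (2023). Condition (C3) says that there are many responses. None of $\Sigma$, $\Sigma_y$ and $\omega_1$ is assumed known.

Two lemmas underlie the analysis. The first bounds the noise in $A$. It has no logarithmic factor, which is essential for reaching the sharp threshold.

**Lemma 1.** *Let $(X_i,Y_i)$ be independent centered normal vectors with $\|\mathrm{cov}(X_i)\|_2\le M_2$ and $\|\mathrm{cov}(Y_i)\|_2\le1$. Put $\mu_i=\mathrm E X_iY_i^\top$ and $N_{ij}=A_{ij}-\langle\mu_i,\mu_j\rangle$. Under (C3),*
$$\mathrm E\|N\|_2^2\le Cn(n+p)q.$$
*The same bound holds for $\mathrm E(Na)_i^2$, for every $i$ and every fixed $a\in[-2,2]^n$.*

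The second is a uniform version of the ridge formula (5).

**Lemma 2.** *Assume model (R), and let $n_0\le n$ with $n_0/n\to1$. There is an event $\mathcal X$, depending only on $\mathbf X$ and holding w.h.p., on which*
$$\tfrac hp\,\mathrm{tr}P_T=(1+o(1))r,\qquad r_{i,T}=(1+o(1))r,\qquad v_{i,T}=1-r+o(1).$$
*These hold uniformly over the pairs with $T=-i$ and the pairs with $i>n_0$, $T=[i-1]$.*

Lemma 1 gives the following guarantee for arbitrary fixed coefficients.

**Theorem 1.** *Assume (C1)–(C3), and put $\delta=(1+p/n)q/\nu^2$. The output of Algorithm 1 satisfies*
$$\mathrm E\,\ell(\hat z)\le C\delta+2e^{-cn}.$$
*If $\delta\log^4n\to0$, then $\ell(\hat z)=0$ w.h.p.*

When $\ell(\hat z)=0$, any estimator of $\beta_1,\beta_2$ designed for known labels can be used with its known-label guarantee. The next theorem is our main result. It determines the best possible error in model (R).

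**Theorem 2.** *Assume model (R), and fix $\epsilon>0$.*

*(a) If $\mathcal I\to\infty$, Algorithm 2 with $\lambda=\lambda_*$ satisfies $\ell(\tilde z)\le e^{-(1-\epsilon)\mathcal I}$ w.h.p. In particular, $\ell(\tilde z)=0$ w.h.p. if $\liminf\mathcal I/\log n>1$.*

*(b) If $\mathcal I\to\infty$ and $\limsup\mathcal I/\log n<1$, every estimator has $\ell\ge e^{-(1+\epsilon)\mathcal I}$ w.h.p.*

*(c) Every estimator satisfies $\mathrm E\{2\ell(1-\ell)\}\ge(1-1/n)\,\Phi(-C\sqrt{\mathcal I})$.*

Three consequences deserve mention. First, consistent identification is possible exactly when $nq/p\to\infty$. If $nq/p\to0$, part (c) forces $\ell\to1/2$ in probability. Since $\nu\asymp q$ w.h.p. in model (R), the sample size for consistency in Theorem 1 cannot be improved when $\nu\asymp q$.

Second, exact identification has the sharp threshold $\mathcal I=\log n$. As $\gamma\to0$ we have $r\sim h^2\gamma$. For $q\gg\log n$ the threshold therefore reads
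$$n=\frac{2p\log n}{h^2q}.$$
For $q\asymp\log n$, the full nonlinear equation (5) is needed.

Third, the coefficients need not be estimable. Even with known labels, the Bayes risk for $\beta$ is
$$qh(1-\mathrm E\,\mathrm{tr}P_{[n]}/p)\ge(1-n/p)\,\mathrm E\|\beta\|_F^2.$$
For $p\log n/q\ll n\ll p$, every label is identified, although no estimator of $\beta$ is asymptotically better than zero.

We now return to the EM iteration (4), which keeps the diagonal.

**Theorem 3.** *Assume model (R). Let $0\le\lambda\le Mp$ for a constant $M$, with $\lambda>0$ if $n<p$. Suppose $q\ge C(1+n/p)\log^2n$ for a large enough $C$. Then w.h.p. at least $(1-1/n)2^n$ labelings $z$ have the following property. EM started from $w^{(0)}=z$ satisfies $\mathrm{sgn}(w^{(t)})=z$ for all $t$, and it converges to a strict local maximum of (2).*

In particular, EM from a uniformly random partition has error tending to $1/2$. Take $q=p$, for example. EM then remains at its starting partition up to $n\asymp p^2/\log^2p$, while Algorithm 2 identifies all labels however slowly $n$ grows.

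## 4 Extension to sparse mixture linear regression

### 4.1 Model and algorithm

Suppose now that the rows of $\beta_1$ and $\beta_2$ vanish outside a set $\mathcal S$ of at most $s$ predictors, where $s$ is known. Here $s$ counts predictors, whereas in the multivariate model of Wang et al. (2023) it counts matrix entries. If $s^2\ge p$, we use Algorithm 1. Otherwise we first screen the predictors, using a multivariate version of the statistic of Cai et al. (2016).

**Algorithm 3.** Divide the sample into three parts of nearly equal size.

1. On the first part, compute for each $j$ the sample covariance $\hat t_j$ of $X_{ij}^2$ and $\|Y_i\|_2^2$. Keep the $s^2$ predictors with the largest $\hat t_j$.
2. Run Algorithm 1 on the other two parts with these predictors.
3. Repeat with the first and third parts exchanged. Use this second run to label the first part, choosing its overall sign by majority agreement on the middle part.

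### 4.2 Theoretical analysis

We need one more condition.

- **(C4)** $|\mathrm{tr}\,\Omega_1-\mathrm{tr}\,\Omega_2|\le M_3\sqrt q\,\max_k\|\Omega_k\|_2$.

It excludes an easy case. If the ratio of the two sides diverges, Chebyshev's inequality shows that comparing $\|Y_i\|_2^2$ with its sample mean is already consistent.

**Theorem 4.** *Assume (C1)–(C4), $s^2<p$, $q=o(\nu^2)$ and $n\ge\log^5(np)$. If*
$$n\ge C\,qs^2\log(np)/\nu^2$$
*for a large enough $C$, the error of Algorithm 3 tends to zero in probability. It equals zero w.h.p. if also $(1+s^2/n)\,q\log^4n=o(\nu^2)$.*

For $\nu\asymp q$, the displayed requirement is $n\gtrsim s^2\log(np)/q$. When $q\asymp s$, this is the usual sample size of sparse linear regression, and no initial value is needed.

For a converse we use low-degree polynomials, a common proxy for efficient algorithms. Bounds of this kind for sparse Gaussian mixtures appear in Löffler et al. (2022) and Even et al. (2025).

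**Theorem 5.** *Let $n\ge2$, $D\ge1$, $0<\nu_0\le s\wedge q$ and $CD\log(npq)\le s\le p$. There is a prior, supported on models with at most $s$ relevant predictors, $\Sigma=I_p$, $\omega_1=1/2$, $\Omega_1=\Omega_2=I_q$ and $\nu\ge c\nu_0$, with the following properties.*

*(a) If $n\le cD^{-16}q\,(s^2\wedge p)/\nu_0^2$, every polynomial $f$ of degree at most $D$ in the data satisfies*
$$\mathrm E(fZ_1Z_2)\le n^{-1/2}(\mathrm Ef^2)^{1/2}.$$

*(b) If $\nu_0=q\ge\log p$ and $n\ge s$, an exhaustive search achieves $\mathrm E\,\ell^2\le C(s/n+1/q)$.*

Part (a) says that low-degree polynomials cannot tell whether two observations share a mixture. For polylogarithmic $D$ and $\nu^2\gg q$, it matches the sample size $q(s^2\wedge p)/\nu^2$ of Theorems 1 and 4 up to logarithmic factors. Part (b) shows that the obstruction is computational when $\nu_0=q\ge\log p$ and $n\gg s$.

## 5 Discussion

With many informative responses, identifying the mixtures is much easier than estimating the coefficients. To benefit from this, an observation should be kept out of the fit that classifies it.

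Several restrictions remain. The sharp exponent is proved only in model (R). Theorem 3 concerns EM started from a partition. It does not cover very small initial coefficients or the well-initialized group lasso algorithm of Wang et al. (2023). The prior in Theorem 5 lets $\Sigma_y$ vary with the coefficients, so that bound is for unknown error covariance. More than two mixtures, non-normal predictors and the exact information limit under sparsity are left for future work.

## Supplement

We use Gaussian concentration, Bernstein's inequality, the Davis–Kahan theorem and the standard singular value bounds for random matrices, as given in Vershynin (2018).

### S.1 Proof of Lemma 1

Put $V_i=X_iY_i^\top-\mu_i$. Since $\|\mu_i\|_2^2\le M_2$, we have $\|\mu_i\|_F^2\le M_2(p\wedge q)$. The variance formula for normal quadratic forms gives $\mathrm E\langle V_i,U\rangle^2\le2M_2\|U\|_F^2$ for fixed $U$. Hence $\mathrm E\langle V_i,V_j\rangle^2\le Cpq$ for $i\ne j$. Now
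$$N_{ii}=-\|\mu_i\|_F^2,\qquad N_{ij}=\langle\mu_i,V_j\rangle+\langle V_i,\mu_j\rangle+\langle V_i,V_j\rangle\quad(i\ne j).$$
The diagonal contributes at most $Cpq$ to both quantities in the lemma. The linear terms contribute at most $Cn^2q$, both to the expected squared Frobenius norm and to $\mathrm E(Na)_i^2$. For fixed $i$, the variables $\langle V_i,V_j\rangle$ are uncorrelated, so they contribute at most $Cnpq$ to $\mathrm E(Na)_i^2$. This proves the second claim.

It remains to bound the matrix $Q$ with zero diagonal and off-diagonal entries $\langle V_i,V_j\rangle$. Let $\Pi$ project onto a uniformly random subset of the coordinates. Then $Q=4\mathrm E_\Pi\{\Pi Q(I_n-\Pi)\}$. For an independent copy $(V_j')$ of $(V_j)$, it follows that
$$\mathrm E\|Q\|_2^2\le16\,\mathrm E\|(\langle V_i,V_j'\rangle)_{ij}\|_2^2.$$

Next let $(X_i^*,Y_i^*)$ be an independent copy of $(X_i,Y_i)$. Then $V_i$ is the conditional mean of $X_iY_i^\top-X_i^*Y_i^{*\top}$ given $(X_i,Y_i)$. Rotating the two copies by $45^\circ$ shows that this difference has the law of $X_iY_i^{*\top}+X_i^*Y_i^\top$. By Jensen's inequality, enlarging the covariance of a centered normal vector increases the mean of any convex function of it. Thus every seminorm $|\cdot|$ on $n$-tuples of matrices satisfies
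$$\mathrm E|(V_i)_i|^2\le4M_2\,\mathrm E|(g_ig_i'^\top)_i|^2, \tag{7}$$
where $g_i\in\mathbb R^p$ and $g_i'\in\mathbb R^q$ are independent standard normal vectors.

Applying (7) to $(V_i)$ and then to $(V_j')$ gives
$$\mathrm E\|Q\|_2^2\le C\,\mathrm E\|(G_1G_2^\top)\circ K\|_2^2,\qquad K=G_3G_4^\top.$$
Here $\circ$ is the entrywise product, and $G_1,G_2\in\mathbb R^{n\times p}$ and $G_3,G_4\in\mathbb R^{n\times q}$ are independent standard normal matrices. Given $G_2$, the rows of $G_1G_2^\top$ are independent with covariance at most $\|G_2\|_2^2I_n$. Enlarging the covariance again bounds the right side by $C(n+p)\mathrm E\|G\circ K\|_2^2$, where $G$ is an $n\times n$ standard normal matrix.

Latała (2005, Theorem 1) proved that, for fixed $K$,
$$\mathrm E\|G\circ K\|_2\le C\Big\{\max_i\|K_{i\cdot}\|_2+\max_j\|K_{\cdot j}\|_2+\Big(\sum_{i,j}K_{ij}^4\Big)^{1/4}\Big\}.$$
The variance of this norm is at most $\max K_{ij}^2$, so the bound also holds in root mean square. Each squared row or column norm of $K$ is the product of a $\chi_q^2$ and a $\chi_n^2$ variable. Their maximum therefore has mean at most $C(q+\log n)n$. Also $\mathrm E(\sum K_{ij}^4)^{1/2}\le Cnq$. With (C3), this gives $\mathrm E\|Q\|_2^2\le Cn(n+p)q$. ∎

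### S.2 Proof of Theorem 1

Rescale $Y$ so that $\max_k\|\Omega_k\|_2=1$. With probability at least $1-2e^{-cn}$, each mixture has at least $c_wn/2$ observations. Condition on such labels, and put $a=JZ$ and $\Gamma=\Sigma(\beta_1-\beta_2)/2$. Then $c_w\le Z_ia_i\le2$ and $\|\Gamma\|_F^2\ge M_1\nu/4$. Since $\mu_i=\Sigma\beta_{W_i}$,
$$\bar A=\|\Gamma\|_F^2\,aa^\top+JNJ.$$

We claim that, for all $t$,
$$\ell(\hat z^{(t)})\le C\|N\|_2^2/(n\nu)^2. \tag{8}$$
We may assume that $\|N\|_2/(n\nu)$ is below a small constant, since otherwise (8) is trivial. By the Davis–Kahan theorem, the unit leading eigenvector is within $C\|N\|_2/(n\nu)$ of $\pm a/\|a\|_2$. Each wrong sign contributes at least $c/n$ to the squared distance. This proves (8) for $t=0$.

Suppose $z$ differs from $Z$ in $m\le c_wn/8$ entries; the case of $-Z$ is symmetric. Then $a^\top z\ge c_wn/2$. So entry $i$ of $\|\Gamma\|_F^2(a^\top z)a$ has sign $Z_i$ and size at least $cn\nu$. A wrong sign in $\bar Az$ therefore requires $|(JNJz)_i|\ge cn\nu$. As $\|JNJz\|_2^2\le n\|N\|_2^2$, induction proves (8). Lemma 1 now gives the first assertion.

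For the second, $(Na)_i$ is a polynomial of degree four in normal variables. By hypercontractivity (Janson, 1997), its $L^k$ norm is at most $k^2$ times its $L^2$ norm. Taking $k=\log n$ and using Lemma 1 gives
$$\|JNa\|_\infty=O_P(n\nu\sqrt\delta\log^2n)=o_P(n\nu).$$
Since $JNJz=JNa+JNJ(z-Z)$, a wrong sign now requires $|\{JNJ(z-Z)\}_i|\ge cn\nu/2$. W.h.p. this happens for at most $Cm\|N\|_2^2/(n\nu)^2\le m/2$ indices. Each iteration thus halves the number of errors, and none is left at the end. ∎

### S.3 Proof of Lemma 2

We have $\|P_T\|_2\le1$ and $\mathrm{tr}P_T\le n\wedge p$, and $X_i$ is independent of $P_T$. Bernstein's inequality and $\log n=o(n\wedge p)$ show that w.h.p., uniformly over the stated pairs,
$$X_i^\top P_TX_i=\mathrm{tr}P_T+o(n\wedge p),\qquad\|X_i\|_2^2=(1+o(1))p.$$
It therefore suffices to prove the assertion about the trace.

Put $\hat r=(h/p)\mathrm{tr}P_{[n]}\in[0,h]$. Deleting one observation changes the trace by at most one, so $v_{i,-i}=1-\hat r+o(1)$. At $\lambda=\lambda_*$, the Sherman–Morrison formula gives $H_{ii}=1-\sigma^2/v_{i,-i}$. Summing over $i$ yields
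$$F(\hat r)=o(\gamma),\qquad\text{where }F(x)=x-\gamma h\frac{h-x}{1-x}.$$
On $[0,h]$ we have $F'\asymp1+\gamma$, while $F(0)=-\gamma h^2$ and $F(r)=0$. Hence $r\asymp\gamma/(1+\gamma)$ and $\hat r-r=o(r)$.

The same argument applies to $P_{[n_0]}$, because replacing $n$ by $n_0$ changes $F$ by $o(\gamma)$. Finally, $\mathrm{tr}P_{[i-1]}$ lies between $\mathrm{tr}P_{[n_0]}$ and $\mathrm{tr}P_{[n]}$ for $i>n_0$. ∎

### S.4 Proof of Theorem 2

W.h.p. $\|\beta\|_2\le3$ and $\|\beta\|_F^2\ge hq/2$. Given such a $\beta$, we have $\nu\asymp q$, and the $\tilde Y_i$ are independent centered normal vectors with covariance between $\sigma^2I_q$ and $10I_q$. In particular $\max_i\|Y_i\|_2^2\le Cq$ w.h.p.

**Part (a).** *Step 1: the preliminary labels.* Here $\delta\asymp1/\mathcal I$. Deleting an observation replaces $N$ by a principal submatrix. By Lemma 1 and (8), w.h.p. all $n+1$ runs of Algorithm 1 have error at most $\eta=\mathcal I^{-1/2}$. The alignment then gives them the same overall sign.

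Let $F_i$ be the set of errors of the run without $i$, under its better sign. Put
$$m_i=\hat\beta_{-i}^\top X_i,\qquad e_i=E_i^\top X_i,\qquad E_i=2(\mathbf X_{-i}^\top\mathbf X_{-i}+\lambda_*I_p)^{-1}\mathbf X_{F_i}^\top\tilde{\mathbf Y}_{F_i}.$$
Up to the common sign, $\tilde\beta_i=\hat\beta_{-i}-E_i$. Therefore, w.h.p.,
$$n\,\ell(\tilde z)\le\#\{i:\tilde Y_i^\top(m_i-e_i)\le0\}. \tag{9}$$

*Step 2: the effect of wrong preliminary labels.* W.h.p., for all $i$,
$$\|(\mathbf X_{-i}^\top\mathbf X_{-i}+\lambda_*I_p)^{-1}\mathbf X_{-i}^\top\|_2^2\le C/(n+p).$$
Indeed, the left side is always at most $1/(4\lambda_*)$. For $n\ge4p$, the smallest singular value of every $\mathbf X_{-i}$ is at least $c\sqrt n$ w.h.p.

There are at most $(e/\eta)^{\eta n}$ sets $F$ of size at most $\eta n$. By a union bound, w.h.p. they all satisfy
$$\|\tilde{\mathbf Y}_F\|_F^2\le C\eta nq,\qquad\|\tilde{\mathbf Y}_F\|_2^2\le C\{q+n\eta\log(e/\eta)\}.$$
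Consequently, for all $i$,
$$\|E_i\|_F^2\le C\eta\mathcal I,\qquad\|E_i\|_2^2\le C\mathcal I\{1/n+\eta\log(e/\eta)/q\}.$$
The matrix $E_i$ is independent of $X_i$. Hence $\|e_i\|_2\le\|E_i\|_F+2\sqrt{\log n}\,\|E_i\|_2$, except with probability $n^{-2}$. Since $q\ge c_0\log n$, there is a deterministic $\eta'\to0$ such that $\max_i\|e_i\|_2^2\le\eta'\mathcal I$ w.h.p.

*Step 3: the error probability.* Condition on $\mathbf X$, $Z$ and $\tilde{\mathbf Y}_{-i}$, which determine $m_i$ and $e_i$. If $\|e_i\|_2<\|m_i\|_2$, the component of $m_i$ along $m_i-e_i$ is positive, and its square is at least $\|m_i\|_2^2-\|e_i\|_2^2$. By (6), the event in (9) has conditional probability at most
$$\exp\{-(\|m_i\|_2^2-\|e_i\|_2^2)/(2v_{i,-i})\}.$$
This bound is trivial if $\|e_i\|_2\ge\|m_i\|_2$. On $\mathcal X$, (6) and Lemma 2 give
$$\mathrm E\big[e^{-\|m_i\|_2^2/(2v_{i,-i})}\mid\mathbf X\big]=(1+r_{i,-i}/v_{i,-i})^{-q/2}=e^{-(1+o(1))\mathcal I}.$$
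Recall that $v_{i,-i}\ge\sigma^2$. On $\mathcal X$, the expected number of indices in (9) with $\|e_i\|_2^2\le\eta'\mathcal I$ is thus at most $ne^{-(1-o(1))\mathcal I}$. Markov's inequality proves (a).

**Part (b).** It suffices to prove the bound with $4\epsilon$ in place of $\epsilon$, for $\epsilon<1$ so small that $k=ne^{-(1+4\epsilon)\mathcal I}\to\infty$. Put $b=ne^{-(1+2\epsilon)\mathcal I}$ and $n_0=n-\lfloor n/\mathcal I\rfloor$.

Let $\pi$ be the posterior law of $Z$, and let $z^i$ denote $z$ with entry $i$ reversed. Call $i$ *ambiguous for $z$* if $\pi(z^i)\ge e^{-\epsilon\mathcal I}\pi(z)$. We first show that w.h.p. at least $b$ indices are ambiguous for $Z$.

*Step 1: the posterior odds.* Now put $m_i=\hat\beta_{[i-1]}^\top X_i$, $v_i=v_{i,[i-1]}$ and $\xi_i=(\tilde Y_i-m_i)/\sqrt{v_i}$. Given $\mathbf X$, the $\xi_i$ are independent $N(0,I_q)$. Moreover $\xi_j=\sum_{i\le j}L_{ji}\tilde Y_i$ for a lower triangular matrix $L$ depending only on $\mathbf X$. The precision matrix of a column of $\tilde{\mathbf Y}$ is $L^\top L$, so
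$$L_{ii}^2=1/v_i,\qquad\sum_{j\ge i}L_{ji}^2=1/v_{i,-i}.$$

The posterior $\pi(z)$ is proportional to the density of $\tilde{\mathbf Y}$ given $\mathbf X$, evaluated at $(z_jY_j)_j$. Reversing $Z_i$ replaces $\xi_j$ by $\xi_j-2L_{ji}\tilde Y_i$. Hence
$$\log\frac{\pi(Z^i)}{\pi(Z)}=-\frac{2m_i^\top\tilde Y_i}{v_i}+R_i,\qquad R_i=\sum_{j>i}\big(2L_{ji}\xi_j^\top\tilde Y_i-2L_{ji}^2\|\tilde Y_i\|_2^2\big).$$
Given $\mathbf X$ and $\tilde{\mathbf Y}_{[i]}$, we have $R_i\sim N(-2u_i,4u_i)$, where $u_i=(1/v_{i,-i}-1/v_i)\|\tilde Y_i\|_2^2$.

On $\mathcal X$ and for $i>n_0$, Lemma 2 gives $v_i-v_{i,-i}=r_{i,-i}-r_{i,[i-1]}=o(r)$. If also $\|\tilde Y_i\|_2^2\le Cq$, then $u_i=o(\mathcal I)$. The event $R_i<-\epsilon\mathcal I$ then has conditional probability at most $e^{-3\mathcal I}$ for large $n$. By Markov's inequality, w.h.p. it occurs for fewer than $b$ indices $i>n_0$.

*Step 2: many first terms are nonnegative.* Let $\mathcal G_i$ be the event that
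$$\tfrac hp\,\mathrm{tr}P_{[i-1]}\le(1+\zeta)r,\qquad\|\hat\beta_{[i-1]}\|_F^2\le(1+\zeta)qr,$$
where $\zeta\to0$ slowly enough. By Lemma 2 and Bernstein's inequality, w.h.p. $\mathcal G_i$ holds for all $i>n_0$.

Condition on $(X_j,\tilde Y_j)_{j<i}$, which determine $\mathcal G_i$, and suppose that $\mathcal G_i$ holds. Since $\log n=o(p)$, we have $v_i\ge v_-=1-r-o(1)$ except with probability $n^{-3}$. Use (6) and the bound $\Phi(-x)\ge c_\epsilon e^{-(1+\epsilon/2)x^2/2}$, and integrate over $X_i$. The conditional probability that $m_i^\top\tilde Y_i\le0$ is then at least
$$c_\epsilon\det\Big(I_q+\frac{1+\epsilon/2}{v_-}\hat\beta_{[i-1]}^\top\hat\beta_{[i-1]}\Big)^{-1/2}-n^{-3}\ \ge\ c_\epsilon\Big\{1+\frac{(1+\epsilon/2+o(1))r}{1-r}\Big\}^{-q/2}-n^{-3},$$
by the arithmetic–geometric mean inequality. As $1+ax\le(1+x)^a$ for $a\ge1$, this exceeds $e^{-(1+\epsilon)\mathcal I}$ for large $n$.

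Consider the number of $i>n_0$ for which $m_i^\top\tilde Y_i\le0$ or $\mathcal G_i$ fails. It stochastically dominates a binomial variable with parameters $\lfloor n/\mathcal I\rfloor$ and $e^{-(1+\epsilon)\mathcal I}$, so it exceeds $2b$ w.h.p. Together with Step 1, this gives at least $b$ ambiguous indices w.h.p.

*Step 3: counting.* Fix the data and an estimate $\check z$. Let $\mathcal B$ be the set of $z$ that have at least $b$ ambiguous indices and differ from $\check z$ in at most $k$ entries. Each $z\in\mathcal B$ has at least $b-k$ ambiguous indices $i$ with $z_i=\check z_i$. Any labeling arises as $z^i$ from at most $k+1$ such pairs $(z,i)$. Summing $\pi(z^i)$ over the pairs gives
$$(b-k)e^{-\epsilon\mathcal I}\pi(\mathcal B)\le k+1.$$
Hence $\pi(\mathcal B)\le Ce^{-\epsilon\mathcal I}\to0$, and the same holds with $-\check z$ in place of $\check z$. Averaging over the data shows that $n\ell(\check z)>k$ w.h.p.

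**Part (c).** For an estimator $\check z$ and $j\ne i$, the product $\check z_i\check z_jZ_j$ is a guess of $Z_i$ based on the data and the other labels. By (6), any such guess is wrong with probability at least $\mathrm E\,\Phi(-\|\hat\beta_{-i}^\top X_i\|_2/\sigma)$. We have $\mathrm E\|\hat\beta_{-i}^\top X_i\|_2^2\le q(n\wedge p)/p\le C\mathcal I$. Since $\Phi(-x)$ is convex and decreasing for $x\ge0$, the probability is at least $\Phi(-C\sqrt{\mathcal I})$. The fraction of pairs with $\check z_i\check z_j\ne Z_iZ_j$ equals $2\ell(1-\ell)n/(n-1)$, which proves (c). ∎

### S.5 Proof of Theorem 3

Put $\kappa=pq/(n+p)$, so that $\kappa\ge C\log^2n$. W.h.p., for all $i\ne j$,
$$\|\mathbf X\|_2^2\le C(n+p),\quad\|X_i\|_2^2\ge p/2,\quad\|Y_i\|_2^2\ge\sigma^2q/2,\quad(Y_i^\top Y_j)^2\le Cq\log n.$$
Then $H_{ii}\ge\|X_i\|_2^2/(\|\mathbf X\|_2^2+\lambda)\ge cp/(n+p)$. Also $\sum_jH_{ij}^2\le H_{ii}$, because $0\preceq H\preceq I_n$. Therefore
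$$B_{ii}\ge c\kappa,\qquad\sum_{j\ne i}B_{ij}^2\le\frac{C\log n}{\kappa}B_{ii}^2,\qquad\sum_j|B_{ij}|\le2\sqrt n\,B_{ii}.$$

For uniformly random $z$, Hoeffding's inequality shows that $z_i(Bz)_i<3B_{ii}/4$ has probability at most $e^{-c\kappa/\log n}\le n^{-2}$. So at least $(1-1/n)2^n$ labelings satisfy $z_i(Bz)_i\ge3B_{ii}/4$ for all $i$. Fix one of them.

On the box $\|w-z\|_\infty\le1/(8\sqrt n)$ we have $z_i(Bw)_i\ge B_{ii}/2$. Hence $|\tanh(Bw)_i-z_i|\le2e^{-B_{ii}}$, and the map (4) sends the box into itself. Row $i$ of its Jacobian has absolute sum at most $8\sqrt n\,B_{ii}e^{-B_{ii}}<1/2$. The iterates therefore keep their signs and converge to a fixed point $w^*$.

Let $\mathbf V$ have rows $\mathrm{vec}(X_iY_i^\top)^\top$. Put $\Psi=I_q\otimes(\mathbf X^\top\mathbf X+\lambda I_p)$ and $\Lambda=\mathrm{diag}(1-w_i^{*2})$. The limiting coefficient is stationary for (2), with Hessian $\sigma^{-4}\mathbf V^\top\Lambda\mathbf V-\sigma^{-2}\Psi$. Since $B=\sigma^{-2}\mathbf V\Psi^{-1}\mathbf V^\top$, the Hessian is negative definite exactly when $\Lambda B$ has spectral radius below one. This holds, because $\Lambda B$ is the Jacobian at $w^*$. ∎

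### S.6 Proof of Theorem 4

Rescale as in Section S.2. For each predictor $j$, the fourth-moment formula for normal vectors gives
$$t_j:=\mathrm{cov}(X_{ij}^2,\|Y_i\|_2^2)=2\sum_k\omega_k\|(\Sigma\beta_k)_{j\cdot}\|_2^2\ge8\omega_1\omega_2\|\Gamma_{j\cdot}\|_2^2.$$
Each $\Sigma\beta_k$ has rank at most $s$ and squared operator norm at most $M_2$. Hence $\sum_jt_j\le2M_2s$.

The rows of $\Gamma$ in $\mathcal S$ form the matrix $\Sigma_{\mathcal S\mathcal S}(\beta_1-\beta_2)_{\mathcal S}/2$, whose squared Frobenius norm is at least $M_1\nu/4$. For $\theta=c\nu/s$ with $c$ small, it follows that
$$\sum_{j:\,t_j\ge\theta}\|\Gamma_{j\cdot}\|_2^2\ge M_1\nu/8.$$

By (C4), the centered versions of $X_{ij}^2$ and $\|Y_i\|_2^2/\sqrt q$ have bounded sub-exponential norms. Truncate their product at $C\log^2(np)$ and apply Bernstein's inequality. W.h.p.,
$$\max_j|\hat t_j-t_j|\le C\sqrt q\Big\{\sqrt{\frac{\log(np)}n}+\frac{\log^3(np)}n\Big\}\le\theta/4.$$
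A predictor with $t_j\ge\theta$ can then be outranked only by predictors with $t_{j'}\ge\theta/2$. There are at most $Cs^2/\nu$ of these, which is below $s^2$ since $\nu\to\infty$. All predictors with $t_j\ge\theta$ are therefore kept.

The proof of Theorem 1 uses only (C2), (C3), normality within each mixture, the upper bounds on the covariances, and $\|\Gamma\|_F^2\ge c\nu$. Conditionally on the screening part, it thus applies to the kept predictors, with $p$ replaced by $s^2$. Our assumptions give $(1+s^2/n)q/\nu^2\to0$. Both runs are consequently consistent, and they are exact under the extra condition. In either case the alignment on the middle part is correct w.h.p. ∎

### S.7 Proof of Theorem 5

Let $b_j$ be Bernoulli variables with mean $s/(2p)$ and let $\xi_{jl}$ be uniform signs, all independent. Put $\beta_{jl}=\tau b_j\xi_{jl}$, where $\tau^2=c_1\nu_0/(sq)$. For a small absolute constant $c_1$, the event
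$$\mathcal G=\Big\{s/4\le\sum_jb_j\le s,\ \ \|\beta\|_2\le1/2\Big\}$$
fails with probability at most $Ce^{-cs}$. Our prior draws $\beta$ conditionally on $\mathcal G$, and sets $\beta_1=-\beta_2=\beta$ and $\Sigma_y=I_q-\beta^\top\beta$. Then $\Omega_k=I_q$ and $\nu=4\|\beta\|_F^2\ge c_1\nu_0$.

**Part (a).** We use Theorem 2.2 of Schramm and Wein (2022). Suppose the data equal a random vector $U$ plus standard normal noise independent of $(x,U)$. Then every polynomial $f$ of degree at most $D$ satisfies
$$\{\mathrm E(fx)\}^2\le\mathrm Ef^2\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!,$$
where $\kappa_\alpha$ is the joint cumulant of $x$ and the entries of $U$ with multiplicities $\alpha$.

Take $x=Z_1Z_2$. Given $(Z,\beta)$, the vector $\sqrt2(X_i,Y_i)$ is the sum of standard normal noise and an independent centered normal vector $U_i$. The covariance of $U_i$ has identity diagonal blocks and off-diagonal block $2Z_i\beta$. Writing $t_i=(u_i,v_i)$, we obtain
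$$\sum_\alpha\frac{\kappa_\alpha t^\alpha}{\alpha!}=\frac{\mathrm E\,xe^{\langle t,U\rangle}}{\mathrm E\,e^{\langle t,U\rangle}}=\frac{\mathrm E\,x\exp(2\sum_{i,j,l}Z_i\beta_{jl}u_{ij}v_{il})}{\mathrm E\exp(2\sum_{i,j,l}Z_i\beta_{jl}u_{ij}v_{il})}.$$

For a multiset $g$ of $d$ triples $(i,j,l)$, let $\kappa_g'$ be the joint cumulant of $x$ and the corresponding variables $Z_i\beta_{jl}$. In the expansion above, $g$ contributes $2^d\kappa_g'/g!$ to one monomial $t^\alpha$, with $|\alpha|=2d$ and $\alpha!\le d!^2$. At most $d!$ multisets contribute to the same monomial. By the Cauchy–Schwarz inequality,
$$\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}\le\sum_{1\le d\le D/2}4^dd!^3\sum_{|g|=d}\kappa_g'^2. \tag{10}$$

First evaluate the right side without conditioning on $\mathcal G$. Reversing one $\xi_{jl}$ or one $Z_i$ preserves the joint law. So $\kappa_g'=0$ unless every pair $(j,l)$ and every index $i\ge3$ occurs an even number of times, while $i=1$ and $i=2$ each occur an odd number of times. In that case $d=2m$, and $g$ involves at most $m-1$ indices $i\ge3$, at most $m$ indices $l$, and some number $k\le m$ of indices $j$. For given $k$, there are at most $n^{m-1}q^mp^kd^{3d}$ such multisets.

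In the moment–cumulant formula, the absolute coefficients sum to at most $(d+1)^{d+1}$. Each product of moments is at most $\tau^d(s/p)^k$ in absolute value. The term $d=2m$ of (10) is therefore at most
$$\frac1n\big\{Cd^{16}\tau^4nq\max(1,s^2/p)\big\}^m\le\frac1n\Big\{\frac{CD^{16}n\nu_0^2}{q(s^2\wedge p)}\Big\}^m\le\frac{4^{-m}}n.$$
These terms sum to at most $1/(3n)$.

All the variables are bounded by one. Conditioning on $\mathcal G$ thus changes each $\kappa_g'$ by at most $C(d+1)^{d+2}e^{-cs}$. There are at most $(npq)^d$ multisets of size $d$. Since $s\ge CD\log(npq)$ and $D\le p$, the squared changes, weighted as in (10), sum to at most $1/(6n)$. Under the prior, (10) is therefore at most $2/(3n)+2/(6n)=1/n$.

**Part (b).** Let $(\check z,\check S)$ maximize $\|\sum_iz_iX_{i,S}Y_i^\top\|_F$ over labelings $z$ and sets $S$ of $s$ predictors. Condition on $(Z,\beta)$. Put $V_i=X_iY_i^\top-Z_i\beta$ and
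$$\Xi=\max_{z,S}\Big\|\sum_iz_i(V_i)_S\Big\|_F,$$
where $(V_i)_S$ keeps the rows in $S$. Comparing the maximizer with the truth gives
$$n\|\beta\|_F-\Xi\le|\check z^\top Z|\,\|\beta\|_F+\Xi.$$
Hence $\ell(\check z)\le\Xi/(n\|\beta\|_F)$.

The quantity $\Xi$ is a seminorm of $(V_i)_i$. By (7),
$$\mathrm E\,\Xi^2\le4\,\mathrm E\max_{z,S}\|G_S^\top\mathrm{diag}(z)G'\|_F^2,$$
where $G\in\mathbb R^{n\times p}$ and $G'\in\mathbb R^{n\times q}$ are independent standard normal matrices, and $G_S$ keeps the columns in $S$. Given $G'$, each of these at most $2^np^s$ norms has mean at most $\sqrt s\|G'\|_F$ and is $\|G'\|_2$-Lipschitz in $G$. Thus
$$\mathrm E\,\Xi^2\le C\{snq+(n+q)(n+s\log p)\}.$$
The claim follows from $\|\beta\|_F^2\ge cq$ and $\log p\le q\le s\le n$. ∎
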